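\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PPAD}{\textup{\textsf{PPAD}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{On Quasi-strict Equilibria of Bimatrix Games:\\
A Short Proof of Existence and PPAD-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nash equilibrium is quasi-strict if the support of each player's strategy equals that player's set of pure best responses. Norde showed that every bimatrix game has such an equilibrium, and Hansen and Nie recently showed that finding one in a bimatrix game with rational payoffs is $\PPAD$-complete.

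We give a short proof of both theorems. Consider the self-map of the unit cube that gives a pure strategy with regret $r$ the weight $\eps/(\eps+r)$. For an explicit small $\eps$, any sufficiently accurate approximate fixed point of this map is turned into an exact quasi-strict equilibrium by sorting one vector and solving two systems of linear equations.
\end{abstract}

\section{Introduction}

In a Nash equilibrium~\cite{Nas51}, every pure strategy that is used is a best response. Harsanyi~\cite{Har73a} singled out the equilibria, now called \emph{quasi-strict}, in which the converse holds as well. A game with three players need not have one~\cite{vD91}, but Norde~\cite{Nor99} proved that a bimatrix game always does. What makes this delicate is that a limit of quasi-strict equilibria need not be quasi-strict, so it is not enough to solve a perturbed game and let the perturbation vanish.

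Finding a Nash equilibrium of a bimatrix game is complete for the class $\PPAD$~\cite{Pap94,DGP09,CDT09}, and finding a quasi-strict one is at least as hard. Hansen and Nie~\cite{HN26} recently proved the matching upper bound. The purpose of this paper is to give a simpler proof of their main theorem.

\begin{theorem}[Hansen and Nie~\cite{HN26}]
\label{thm:main}
The problem of finding an exact quasi-strict Nash equilibrium of a given bimatrix game with rational payoffs is $\PPAD$-complete.
\end{theorem}

Hansen and Nie triangulate the best-response regions by chains of faces, define four simplicial maps on the triangulations, and combine these with a Euclidean projection into a piecewise linear self-map. To place its exact fixed points in $\PPAD$, they choose an interior point of each face by linear programming, bound the coefficients of all the linear pieces, and design a recursive ray-shooting algorithm that locates a point in the triangulation using only linear comparisons.

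Our proof needs none of these constructions. It has three steps.
\begin{enumerate}
\item \emph{Fixed point.} Give each pure strategy the weight $\eps/(\eps+r)$, where $r$ is its regret against the weights of the opponent, and call $\eps+r$ its slack. Let the vector $u$ list the weights of player~1 and the slacks of player~2, and let $v$ list the slacks of player~1 and the weights of player~2. At a fixed point, $u_kv_k=\eps$ for every $k$.
\item \emph{Gap.} The vector $u$ has a coordinate equal to $1$ and a coordinate equal to $\eps$, so a large ratio occurs between two neighbors in its sorted list of coordinates. Since $v_k=\eps/u_k$, the vector $v$ has the same gap, with large and small coordinates interchanged.
\item \emph{Rounding.} The vectors $u$ and $v$ are constrained only by lying in two linear subspaces. Within these we can move the small coordinates to zero while the large ones stay positive. The supports are then complementary, which is the condition for a quasi-strict equilibrium.
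\end{enumerate}
The argument uses a single value of $\eps$, of polynomial encoding length, and it tolerates an error of a factor $2$ in every weight. An approximate fixed point is therefore enough. The only result we cite for membership is that finding approximate fixed points of Lipschitz maps is in $\PPAD$. Hardness comes from~\cite{CDT09}, as it does in~\cite{HN26}. Using Brouwer's theorem in the first step gives Norde's theorem for arbitrary real payoffs.

\subsection{Related work}

Besides the existence proofs in~\cite{Nor99,HN26}, there is one by Fujimoto, Karunathilake and Ranade~\cite{FKR18,FKR19} based on Kakutani's theorem. Brandt and Fischer~\cite{BF08} showed that a quasi-strict equilibrium of a two-player zero-sum game can be found in polynomial time. Hansen and Nie also prove that deciding existence is $\exists\RR$-complete for three or more players; we do not revisit that separate result. Our second step has a counterpart in their existence proof, which ends by pairing the top of one chain of faces with the bottom of another.

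The tools we use come from interior-point methods. The equations $u_kv_k=\eps$ are those of a central path. In game theory such equations go back to the logarithmic games of Harsanyi~\cite{Har73b}, and Kryazhimskiy and Sonnevend~\cite{KS96} studied central paths in bimatrix games. Weighting actions inversely to their regret is also known in online learning~\cite{AL99}. In linear programming, the central path gives a proof of the strict complementarity theorem of Goldman and Tucker~\cite{GT56}; see~\cite{RTV05}. Ye~\cite{Ye92} and Mehrotra and Ye~\cite{MY93} round a point near this path to an exact strictly complementary solution, and our Lemma~\ref{lem:round} is a version of their rounding step. Splitting sorted coordinates at large ratios is an idea used by Vavasis and Ye~\cite{VY96}.

On the central path of a linear program, each variable is of order $1$ or of order $\eps$, and the limit is strictly complementary. In a bimatrix game intermediate orders occur, and the limit need not be quasi-strict (Example~\ref{ex:run}). What we add is the observation that, because $u$ and $v$ can be rounded independently, one may cut at \emph{any} large gap between $1$ and $\eps$.

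\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$, and $\one$ for an all-ones vector. The support $\supp(u)$ of a vector $u\ge0$ is the set of indices of its positive coordinates. For index sets $R$ and $J$, we write $u_R$ for a subvector, $C_R$ for the rows of a matrix $C$ indexed by $R$, and $C_{R,J}$ for their restriction to the columns in $J$. The column space of $C$ is $\im C$.

\begin{definition}[Bimatrix games and quasi-strict equilibria]
Let $m,n\ge1$ and $d=m+n$. Player~1 has the pure strategies $M=\{1,\dots,m\}$ and player~2 has the pure strategies $N=\{m+1,\dots,d\}$. A bimatrix game consists of payoff matrices $A,B\in\RR^{M\times N}$. For $x\in\RR^M$ and $y\in\RR^N$ put
\[
BR_1(y)=\argmax_{i\in M}\,(Ay)_i,
\qquad
BR_2(x)=\argmax_{j\in N}\,(B^\top x)_j .
\]
A pair $(x,y)$ of probability vectors is a quasi-strict Nash equilibrium if $\supp(x)=BR_1(y)$ and $\supp(y)=BR_2(x)$.
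\end{definition}

Multiplying a vector by a positive number changes neither its support nor the best responses to it. We therefore work with unnormalized weights until the last step.

\begin{example}
\label{ex:game}
Let
\[
A=B=\begin{pmatrix}0&0\\0&-1\end{pmatrix}.
\]
A profile is a Nash equilibrium exactly when at least one player uses only their first strategy. It is quasi-strict exactly when, in addition, the other player uses both strategies.
\end{example}

\begin{definition}[Gaps and minor bounds]
Let $S$ be a nonempty proper subset of $[d]$. A strictly positive vector $u\in\RR^d$ has a \emph{$K$-gap at $S$} if $u_i>Ku_j$ for all $i\in S$ and $j\notin S$.

A number $D\ge1$ is a \emph{minor bound} for a matrix if $|\mu|\le D|\mu'|$ for all its minors $\mu,\mu'$ with $\mu'\neq0$.
\end{definition}

Every real matrix has a minor bound, since it has finitely many minors.

The class $\PPAD$~\cite{Pap94} is closed under polynomial-time search reductions. We use the following standard computational form of Brouwer's theorem. It is the case of Lipschitz maps of the cube in the result of Etessami and Yannakakis on weak approximation~\cite[Proposition~2.2]{EY10}.

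\begin{theorem}
\label{thm:brouwer}
Let $q$ be a polynomial. Suppose that each instance $I$ specifies a dimension $d\le q(|I|)$ and a map $F_I\colon[0,1]^d\to[0,1]^d$ such that
\begin{enumerate}
\item for rational $z$, the vector $F_I(z)$ is rational and computable from $I$ and $z$ in polynomial time;
\item $\|F_I(z)-F_I(z')\|_\infty\le 2^{q(|I|)}\|z-z'\|_\infty$ for all $z,z'\in[0,1]^d$.
\end{enumerate}
Then the following problem is in $\PPAD$: given $I$ and a rational $\delta>0$ written in binary, find a rational $z\in[0,1]^d$ with $\|F_I(z)-z\|_\infty\le\delta$.
\end{theorem}

\section{Existence of quasi-strict equilibria for two players}
\label{sec:existence}

Fix a game $(A,B)$ with real payoffs. Define two matrices with $d$ rows,
\[
G=\begin{pmatrix}I_m&0\\-B^\top&\one\end{pmatrix},
\qquad
H=\begin{pmatrix}-A&\one\\I_n&0\end{pmatrix},
\]
whose column spaces are
\[
\im G=\{(x,\ \beta\one-B^\top x):x\in\RR^M,\ \beta\in\RR\},
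\qquad
\im H=\{(\alpha\one-Ay,\ y):y\in\RR^N,\ \alpha\in\RR\}.
\]
The first lemma is the strict form of the usual description of equilibria by complementarity~\cite{LH64}.

\begin{lemma}
\label{lem:comp}
Let $u\in\im G$ and $v\in\im H$ be nonnegative vectors whose supports partition $[d]$. If $x=u_M$ and $y=v_N$ are nonzero, then $(x/\|x\|_1,\ y/\|y\|_1)$ is a quasi-strict Nash equilibrium.
\end{lemma}

\begin{proof}
The vector $v_M=\alpha\one-Ay$ is nonnegative and vanishes exactly on the nonempty set $\supp(x)$. Hence $\alpha=\max_i(Ay)_i$ and $BR_1(y)=\supp(x)$. In the same way, $u_N=\beta\one-B^\top x$ is nonnegative and vanishes exactly on $\supp(y)$, so $BR_2(x)=\supp(y)$.
\end{proof}

The second lemma says that the coordinates below a large gap can be rounded to zero.

\begin{lemma}
\label{lem:round}
Let $C$ be a real matrix with $d$ rows and minor bound $D$. Suppose that $u\in\im C$ is strictly positive and has a $dD$-gap at $S$. Then there is a nonnegative $u^*\in\im C$ with $\supp(u^*)=S$. If $C$ and $u$ are rational, such a vector can be computed from $C$, $u$ and $S$ in polynomial time.
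\end{lemma}

\begin{proof}
Let $T=[d]\setminus S$. The matrix $C_T$ is nonzero because $u_T\neq0$. Choose a largest nonsingular square submatrix $E=C_{R,J}$ of $C_T$, so that $R\subseteq T$ and the rows of $C_R$ span those of $C_T$. Put
\[
L=C_{[d],J}\,E^{-1},
\qquad
u^*=u-Lu_R .
\]
The columns of $L$ lie in $\im C$, and hence so does $u^*$.

Let $j\in T$, and write row $j$ of $C$ as $\lambda^\top C_R$. Then row $j$ of $L$ is $\lambda^\top$, and $u_j=\lambda^\top u_R$ because $u\in\im C$. Thus $u^*_j=0$.

Let $i\in S$. For $j\in R$, Cramer's rule gives $L_{ij}=\det E'/\det E$, where $E'$ is $E$ with row $j$ replaced by $C_{\{i\},J}$. Up to sign, $\det E'$ is a minor of $C$, so $|L_{ij}|\le D$. The gap now gives
\[
u^*_i\ \ge\ u_i-D\sum_{j\in R}u_j\ >\ 0 .
\]
For rational data, Gaussian elimination finds $E$ and $u^*$ in polynomial time.
\end{proof}

We now define the self-map. Let $D$ be a minor bound for both $G$ and $H$, and set
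\begin{equation}
\label{eq:eps}
K=4dD,\qquad \eps=K^{-d}.
\end{equation}
For $z=(x,y)\in[0,1]^M\times[0,1]^N=[0,1]^d$, the regrets of the pure strategies are
\[
r_i(z)=\max_{h\in M}(Ay)_h-(Ay)_i\quad(i\in M),
\qquad
r_j(z)=\max_{h\in N}(B^\top x)_h-(B^\top x)_j\quad(j\in N).
\]
They are continuous and nonnegative, so
\begin{equation}
\label{eq:map}
F_k(z)=\frac{\eps}{\eps+r_k(z)}\qquad(k\in[d])
\end{equation}
defines a continuous map $F\colon[0,1]^d\to[0,1]^d$.

\begin{proposition}
\label{prop:extract}
Suppose that $z\in[0,1]^d$ satisfies
\begin{equation}
\label{eq:near}
\tfrac12F_k(z)\le z_k\le 2F_k(z)\qquad\text{for all }k\in[d].
\end{equation}
Then the game has a quasi-strict Nash equilibrium. If $A$, $B$, $D$ and $z$ are rational, one can be computed from them in polynomial time.
\end{proposition}

\begin{proof}
Write $z=(x,y)$ and put
\[
u=\bigl(x,\ \eps\one+r_N(z)\bigr),
\qquad
v=\bigl(\eps\one+r_M(z),\ y\bigr).
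\]
Taking $\beta=\eps+\max_h(B^\top x)_h$ and $\alpha=\eps+\max_h(Ay)_h$ shows that $u\in\im G$ and $v\in\im H$. For every $k$ we have $u_kv_k=z_k(\eps+r_k(z))$, so \eqref{eq:near} says that
\begin{equation}
\label{eq:product}
\eps/2\le u_kv_k\le2\eps .
\end{equation}
In particular, $u$ and $v$ are strictly positive.

Pick $a\in BR_1(y)$ and $b\in BR_2(x)$. Both have regret zero, so $u_a=z_a\ge\frac12$ and $u_b=\eps$. Hence
\[
u_a/u_b\ \ge\ K^d/2\ >\ K^{d-1}.
\]
Sort the coordinates of $u$ in nonincreasing order. There are at most $d-1$ steps from $u_a$ down to $u_b$, so in one of these steps the value drops by a factor greater than $K$. Let $S$ be the set of all indices before that step, and let $T=[d]\setminus S$. Then $a\in S$, $b\in T$, and $u$ has a $K$-gap, hence a $dD$-gap, at $S$. For $i\in S$ and $j\in T$, \eqref{eq:product} gives
\[
\frac{v_j}{v_i}=\frac{u_jv_j}{u_iv_i}\cdot\frac{u_i}{u_j}>\frac K4=dD ,
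\]
so $v$ has a $dD$-gap at $T$.

By Lemma~\ref{lem:round} there are nonnegative vectors $u^*\in\im G$ and $v^*\in\im H$ with supports $S$ and $T$, respectively. Since $a\in S\cap M$ and $b\in T\cap N$, both $u^*_M$ and $v^*_N$ are nonzero. By Lemma~\ref{lem:comp}, normalizing them gives a quasi-strict Nash equilibrium. For rational data, each of these steps takes polynomial time.
\end{proof}

\begin{theorem}[Norde~\cite{Nor99}]
A quasi-strict Nash equilibrium exists in each bimatrix game with real payoffs.
\end{theorem}

\begin{proof}
By Brouwer's theorem~\cite{Bro11}, $F$ has a fixed point. It satisfies \eqref{eq:near}, so Proposition~\ref{prop:extract} applies.
\end{proof}

\begin{example}
\label{ex:run}
In the game of Example~\ref{ex:game} we have $r(z)=(0,z_4,0,z_2)$. The only fixed point of $F$ is $z=(1,\eta,1,\eta)$, where $\eta\approx\sqrt\eps$ is the positive solution of $\eta(\eps+\eta)=\eps$. Its limit as $\eps\to0$ is a Nash equilibrium that is not quasi-strict. The proof instead forms
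\[
u=(1,\ \eta,\ \eps,\ \eps+\eta),
\qquad
v=(\eps,\ \eps+\eta,\ 1,\ \eta).
\]
Here $u_1\gg u_4>u_2\gg u_3$. Cutting at the first gap gives $S=\{1\}$, and rounding gives $u^*=(1,0,0,0)$ and $v^*=(0,\eta,1,\eta)$. Thus player~1 uses only the first strategy and player~2 uses both. Cutting at the second gap gives the quasi-strict equilibrium with the roles reversed.
\end{example}

\section{Complexity of quasi-strict equilibria for two players}

It remains to check that Theorem~\ref{thm:brouwer} supplies a point satisfying \eqref{eq:near}.

\begin{mainagain}
The problem of finding an exact quasi-strict Nash equilibrium of a given bimatrix game with rational payoffs is $\PPAD$-complete.
\end{mainagain}

\begin{proof}
A quasi-strict equilibrium is a Nash equilibrium, and finding a Nash equilibrium of a bimatrix game with rational payoffs is $\PPAD$-hard~\cite{CDT09}. This gives hardness.

For membership, multiply all payoffs by the product of their positive denominators. This preserves best responses, so we may assume that the payoffs are integers of absolute value at most $W$, where $W\ge1$ is an integer of polynomial encoding length. Every minor of $G$ or $H$ is then an integer of absolute value at most $d!\,W^d$, so $D=(dW)^d$ is a minor bound for both. Define $\eps$ and $F$ by \eqref{eq:eps} and \eqref{eq:map}, and put
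\[
\delta=\frac{\eps}{6dW}.
\]
The numbers $\eps$ and $\delta$ have $O(d^2\log(dW))$ bits, and $F$ can be evaluated exactly at rational points in polynomial time.

In the maximum norm, the functions $(Ay)_i$ and $(B^\top x)_j$ are $dW$-Lipschitz, and so are their maxima. Thus each $r_k$ is $2dW$-Lipschitz. The function $t\mapsto\eps/(\eps+t)$ is $(1/\eps)$-Lipschitz for $t\ge0$, so $F$ is $(2dW/\eps)$-Lipschitz. By Theorem~\ref{thm:brouwer}, finding a rational $z\in[0,1]^d$ with $\|F(z)-z\|_\infty\le\delta$ is in $\PPAD$.

Let $z$ be any such point. Since $r_k(0)=0$, we have $r_k(z)\le2dW$, and hence $F_k(z)\ge\eps/(3dW)=2\delta$. Therefore $|z_k-F_k(z)|\le\frac12F_k(z)$ for every $k$, which implies \eqref{eq:near}. Proposition~\ref{prop:extract} converts $z$ into an exact quasi-strict Nash equilibrium in polynomial time.
\end{proof}

\section*{AI methodology}
The proofs and the text of this paper were produced by an AI system.

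\end{document}
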